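\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dif}{\mathbin{\triangle}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{Beating the Exponential Mechanism on Every VC Class\\ via Gaussian Mechanism}
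\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leeman and Manurangsi~\cite{LM} showed that Gaussian noise on low-sensitivity queries nearly matches the exponential mechanism for private selection. We show that it is polynomially better than the exponential mechanism's guarantee whenever the candidate set $\cY$ has bounded VC dimension. To reach error $\alpha n$ on $n$ records, $n=(\log|\cY|)^{2/3+o(1)}$ suffices, whereas pure differential privacy requires $\Omega(\log|\cY|)$ already in dimension one. In particular, every finite class $\cY$ of bounded VC dimension can be learned properly and agnostically, under concentrated differential privacy, from $(\log|\cY|)^{2/3+o(1)}$ examples.
\end{abstract}

\section{Introduction}

The exponential mechanism~\cite{MT} is the standard way to choose among finitely many options under differential privacy (DP)~\cite{DMNS}. It solves the following problem. Throughout, two datasets in $\cX^n$ are neighbors if they differ in one record.

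\begin{definition}[Selection]
An instance consists of a finite set $\cY$ of candidates and a sensitivity-1 loss $\ell_y:\cX^n\to\R$ for each $y\in\cY$. An algorithm has \emph{expected error} at most $e$ if, on every $X\in\cX^n$, its output $y$ satisfies $\E[\ell_y(X)]\le\OPT+e$, where $\OPT=\min_z\ell_z(X)$.
\end{definition}

For constant privacy parameters, the exponential mechanism has error $O(\log|\cY|)$. Steinke~\cite{Ste} asked whether noise addition alone can do as well. We use the form of his model given in~\cite{LM}.

\begin{definition}[Gaussian Mechanism with Budget]
The algorithm sees $X$ only through adaptively chosen pairs $(q_i,\rho_i)$, where $q_i:\cX^n\to\R$ has sensitivity $1$. Each pair is answered by $q_i(X)+\mathcal N(0,\frac1{2\rho_i})$. The algorithm has \emph{budget} $\rho$ if $\sum_i\rho_i\le\rho$ always holds.
\end{definition}

Every such algorithm satisfies $\rho$-zero-concentrated DP (zCDP)~\cite{DR,BS,WRRW}. Steinke obtained error $O(\log^{3/2}|\cY|/\sqrt\rho)$ in this model, and Leeman and Manurangsi~\cite{LM} reduced it to $\tilde O(\log|\cY|/\sqrt\rho)$. For arbitrary losses this is close to the limit: error $\alpha n$, for a small constant $\alpha$, requires $n=\Omega(\log|\cY|)$ even under approximate DP~\cite{SU}.

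However, the starting point of~\cite{LM} is a case in which Gaussian queries do much better. If the best candidate leads all others by about $\sqrt{\log|\cY|}$, they find it exactly. We ask whether such gaps can be created for a broad family of problems. The family we consider is the one for which the dependence on $|\cY|$ disappears in non-private learning.

\begin{definition}[Dimension]\label{def:dim}
A Selection instance has \emph{dimension at most $d$}, where $d\ge1$, if each candidate $y$ comes with a function $y:\cX\to\{0,1\}$, these functions have VC dimension and dual VC dimension at most $d$, and
\[
|\ell_y(X)-\ell_z(X)|\le|\{i:y(x_i)\ne z(x_i)\}|\qquad\text{for all }y,z\in\cY,\ X\in\cX^n .
\]
\end{definition}

A class of VC dimension $k$ has dual VC dimension below $2^{k+1}$~\cite{Ass}. Hence minimizing the number of mistakes over a class of bounded VC dimension is an instance of bounded dimension.

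For this task the general upper bound is the $O(\log|\cY|)$ of Kasiviswanathan et al.~\cite{KLNRS}. Under pure DP it is tight already for point functions~\cite{BBKN}. Under approximate DP there are learners whose sample complexity is polynomial~\cite{GGKM}, and now nearly linear~\cite{MY}, in the Littlestone dimension. That dimension can be $\Theta(\log|\cY|)$ when the VC dimension is constant. Much smaller bounds hold for thresholds~\cite{BNSV} and for VC dimension one~\cite{Yan}. In VC dimension two, Stemmer and Tsfadia~\cite{ST} proved a lower bound of $\Omega(\log\log\log|\cY|)$. We know of no published $o(\log|\cY|)$ upper bound there, even for improper learning under approximate DP.

\subsection{Our Contribution}

We obtain a polynomial improvement in every bounded dimension, using only scalar Gaussian queries.

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]\label{thm:informal}
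Let $\alpha,\rho\in(0,1]$ and fix $\eta>0$. In the Gaussian mechanism with budget model, Selection in dimension $d$ can be solved with budget $\rho$ and expected error $\alpha n$ as soon as
\[
n\ \ge\ \Big(\frac{2d}{\alpha\rho}\Big)^{O_\eta(1)}\cdot(\log|\cY|)^{2/3+\eta}.
\]
\end{theorem}

The theorem holds for every dataset, and the output is one of the candidates. Uniform convergence therefore gives the following.

\begin{corollary}
For constant accuracy, confidence and privacy parameters, every finite class $\cY$ of bounded VC dimension has a proper agnostic zCDP learner that uses $(\log|\cY|)^{2/3+o(1)}$ examples.
\end{corollary}

The algorithm repeatedly halves $L=\log|\cY|$ while keeping a good candidate. A few public records would suffice for this, as in semi-private learning~\cite{ABM}, so we privately select a tuple of records, called a \emph{net}, that does the same job. We score a net by its average distance to about $n$ data-dependent \emph{waypoints} in a public metric space. The VC assumption lets us build this space so that, when a deleted record destroys a waypoint, there is a substitute at distance about $L/\sqrt n$. The substitution changes the scores by about $L/n^{3/2}$, which is negligible once $n\gg L^{2/3}$. As a result, one net is stable under deletions, and the number of competitors that appear after $t$ deletions grows only like $e^{\rho t^2}$. A variant of the gap lemma of~\cite{LM} then finds this net.

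\subsection{Discussion and Open Questions}

We do not know whether the exponent $2/3$ is optimal. The packing bound of Bun and Steinke~\cite{BS} shows that zCDP requires $n=\Omega(\sqrt{\log|\cY|})$ for point functions, so the correct exponent lies in $[1/2,2/3]$. Our bottleneck is the distance $L/\sqrt n$ in Lemma~\ref{lem:ray}.

The result is information-theoretic. The algorithm is not efficient, and we have chosen the exponents hidden in $O_\eta(1)$ for ease of checking. We also do not know whether the dual VC dimension can be dropped from the polynomial factor.

\section{Preliminaries}

Logarithms are base $2$, and $\ln$ is the natural logarithm. For $U\subseteq[n]$, let $X_U$ be the records indexed by $U$, and let $y\dif_Uz=\{i\in U:y(x_i)\ne z(x_i)\}$. By the Sauer--Shelah lemma, the candidates induce at most $(k+1)^d$ patterns on any $k$ records, and the records induce at most $(k+1)^d$ patterns on any $k$ candidates.

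For a vector $a$, we write $a(T)=\sum_{i\in T}a_i$. If $a\ge0$, then $|a|$ is its total mass. For distributions, $H^2(p,q)=\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(p\|q)$.

\subsection{The Binary Tree Algorithm}

Steinke's algorithm \textsc{BinTree} splits the current candidates in two, queries half the difference between the two minimum losses, and keeps the part that appears better.

\begin{lemma}[\cite{Ste}]\label{lem:bintree}
With budget $\rho$, \textsc{BinTree} has expected error $O(\log^{3/2}|\cY|/\sqrt\rho)$.
\end{lemma}

\section{A Sublogarithmic Algorithm for Selection}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $n$ exceed an absolute constant, and let $\theta$ be an integer with
\[
d\cdot2^{(\log n)^{2/3}}\le\theta\le n^{1/1000}.
\]
Every Selection instance of dimension at most $d$ with $\log|\cY|\le n^{3/2}/\theta^{500}$ can be solved with budget $1/\theta$ and expected error $O(n\log n/\theta)$.
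\end{theorem}

We keep these assumptions for the rest of the paper. We use without comment that $\theta$ exceeds $d$ times any fixed power of $\log n$. All $o(1)$ terms tend to zero uniformly as $n\to\infty$.

\subsection{Binary Tree, Revisited: Slow Growth Is Enough}

The gap lemma of~\cite{LM} requires every competitor to be far behind. With random splits, it is enough that few competitors are close.

\begin{algorithm}[h!]
\caption{\textsc{HashTree}$((D_w)_{w\in\cW};\rho)$}
\begin{algorithmic}[1]
\Require Sensitivity-1 losses $(D_w)_{w\in\cW}$, growth rate $\rho$
\State $\cC\gets\cW$, \ $K\gets\lceil\log|\cW|\rceil+7$
\For{$k=1,\dots,K$}
\State Assign each element of $\cC$ to $\cC_1$ or $\cC_2$ by an independent fair coin
\If{both parts are nonempty}
\State Query $\frac12(\min_{\cC_1}D_w(X)-\min_{\cC_2}D_w(X))$ with budget $\rho_k=12\rho\ln(100K)/k$
\State Set $\cC\gets\cC_2$ if the answer is positive, and $\cC\gets\cC_1$ otherwise
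\EndIf
\EndFor
\State \Return any element of $\cC$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:hash}
\textsc{HashTree} has budget $O(\rho\log^2K)$. Suppose that $D_{w^*}(X)=0$ and that, for every $u\ge0$, at most $e^{\rho u^2}/100$ other elements have $D_w(X)\le u$. Then it returns $w^*$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
The budget is a harmonic sum. Toss all $K$ coins of every element in advance, and let $u_k=\sqrt{k/(3\rho)}$. The probability that, for some $k$, another element of loss at most $u_k$ shares its first $k-1$ coins with $w^*$ is at most $\sum_k2^{1-k}e^{k/3}/100<0.05$. Otherwise, as long as $w^*\in\cC$, the $k$-th query favors $w^*$ by at least $u_k/2$. The noise reverses this with probability at most $e^{-\rho_ku_k^2/4}=1/(100K)$. Finally, another element shares all $K$ coins with $w^*$ with probability at most $2^{-7}$.
\end{proof}

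\subsection{The Shrinking Algorithm and Its Guarantee}

The main step is the following.

\begin{theorem}\label{thm:shrink}
Let $L=\log|\cY|\ge\sqrt n$. Algorithm~\ref{alg:shrink} has budget $O(\theta^{-3}\log^2n)$ and returns a nonempty $\cY'\subseteq\cY$ with $\log|\cY'|\le L/2$. With probability at least $1/2$, the set $\cY'$ contains a candidate of loss at most $\OPT+8n/\theta$.
\end{theorem}

We use the parameters
\begin{gather*}
P=\theta^{10},\qquad m=\theta^{17},\qquad M=\theta^{112},\qquad\xi=e^{-\theta^{18}/10},\\
r=\lfloor\sqrt n/\theta^{17}\rfloor,\qquad R=\lceil n/\theta^{14}\rceil,\qquad B=\lfloor n/\theta^{270}\rfloor,\qquad\sigma=\theta^{28}L/\sqrt n .
\end{gather*}
They satisfy $M\le r$ and $\sigma M\le L/\theta$. The assumption $L\le n^{3/2}/\theta^{500}$ gives
\begin{equation}\label{eq:key}
\sigma M/B\le2\theta^{-90}.
\end{equation}

\subsubsection{Waypoints}

Fix a public order $\preceq$ on $\cY$. A candidate is a \emph{leader} of $T\subseteq[n]$ if it comes first among the candidates that agree with it on $X_T$. A leader of $T$ is a leader of every superset of $T$. Let $\cG=\cY^P$, and say that $T$ \emph{certifies} a tuple $g\in\cG$ if all entries of $g$ are leaders of $T$. Every set certifies at least one tuple and at most $(n+1)^{dP}\le e^{\theta^{11}}$ tuples.

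Let $\rad_U(y)$ be the largest integer $u\le n$ such that at most $2^{L/(16P)}$ candidates $z\preceq y$ have $|y\dif_Uz|\le u$. The value $u=-1$ always qualifies. Thus a candidate of large radius comes early among the candidates that resemble it.

The first lemma contains the combinatorics. It is proved in Appendix~\ref{app:ray}.

\begin{lemma}[Rays]\label{lem:ray}
There are an order on $\cY$ and a metric $\dist$ on $\cG$, both independent of the data, with the following properties. The diameter is at most $\sigma r$, and every ball of radius $u$ has at most $2^{u+1}$ points. Moreover, for all $X$, $U\subseteq[n]$ and $z_0\in\cY$ there are tuples $g_0,\dots,g_{r-1}$ such that:
\begin{enumerate}
\item[(a)] they are certified by pairwise disjoint subsets of $U$, each of size at most $\theta^{21}$;
\item[(b)] $\dist(g_0,g_t)\le\sigma t$ for all $t$;
\item[(c)] every entry $y$ of $g_0$ has $|y\dif_Uz_0|\le2n/\theta$ and $\rad_U(y)\ge2R$.
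\end{enumerate}
\end{lemma}

We use this order and metric from now on, and write $\cA^{+u}$ for the set of tuples within distance $u$ of $\cA\subseteq\cG$. Call $g\in\cG$ \emph{sound} if
\begin{enumerate}
\item[(S1)] $g$ is within $\sigma M$ of a tuple all of whose entries $y$ have $\rad_{[n]}(y)\ge R$ and $\ell_y(X)\le\OPT+8n/\theta$;
\item[(S2)] for every $I\subseteq[n]$, $g$ is within $2\sigma(M+|I|)$ of a tuple certified by $[n]\setminus I$.
\end{enumerate}

The second lemma says that sound tuples can be sampled in a stable way. It is proved in Appendix~\ref{app:way}.

\begin{lemma}[Waypoints]\label{lem:way}
For every $\tau\in\R$ there is a rule that maps each partial dataset $X_U$ to a distribution $p_U$ on the tuples certified by $U$, such that the following hold whenever $\tau-\OPT\in[5n/\theta,7n/\theta]$. Let $U=[n]\setminus I$.
\begin{enumerate}
\item[(a)] A sample from $p_{[n]}$ is sound with probability at least $1-\xi$.
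\item[(b)] If $|I|\le n/\theta$, then $H^2(p_{[n]},p_U)\le\theta^{194}|I|/n$.
\item[(c)] If $|I|\le m$ and $(p,q)$ is either ordering of $p_{[n]}$ and $p_U$, then
\[
p(\cA)\le(1+\theta^{-18})\,q(\cA^{+4\sigma M})+14\xi\qquad\text{for all }\cA\subseteq\cG.
\]
\end{enumerate}
\end{lemma}

\subsubsection{The Algorithm}

Identify two records if every candidate takes the same value on both. This leaves at most $(|\cY|+1)^d$ types. A \emph{net} is a tuple of $\theta^{15}$ types, so the set $\cW$ of nets has $\log|\cW|\le\theta^{16}L$. A net $w$ partitions $\cY$ according to the values of the candidates on $w$. Let $\cY_w$ consist of the first $\lfloor2^{L/(16P)}\rfloor$ candidates of each part, or the whole part if it is smaller. Then $|\cY_w|\le2^{L/(8P)}$.

Given waypoints $\mathbf g=(g_1,\dots,g_B)$, define a distribution on nets by
\[
G_{\mathbf g}(w)\ \propto\ \exp\Big(-\frac{\theta^{17}}B\sum_{b=1}^B\dist(g_b,\cY_w^P)\Big).
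\]
By the triangle inequality,
\begin{equation}\label{eq:lip}
|\ln G_{\mathbf g}(w)-\ln G_{\mathbf g'}(w)|\le\frac{2\theta^{17}}B\sum_b\dist(g_b,g'_b).
\end{equation}
Let $Q_U$ be the average of $G_{\mathbf g}$ over i.i.d.\ waypoints from $p_U$. Let $\tilde p_U$ be the mixture that uses $p_U$ with probability $1-1/B$ and otherwise picks a uniformly random tuple certified by $U$. Define $\tilde Q_U$ from $\tilde p_U$ in the same way.

We couple these distributions by correlated sampling, as in~\cite{GKM}. Let $(E_w)_{w\in\cW}$ be independent exponential variables of mean $1$, and define the lists
\[
\Lambda_m(U)=\Big\{\argmin_w\frac{E_w}{Q_U(w)}\Big\},\qquad
\Lambda_t(U)=\big\{w:E_w\le e^{t^2/\theta^4}\tilde Q_U(w)\big\}\quad(m<t\le n/\theta).
\]
The loss of a net is a distance to stability, in the spirit of~\cite{TS,KL}:
\begin{equation}\label{eq:D}
D_w(X)=\max_{m\le t\le n/\theta}\ \min\big\{|I|:w\in\Lambda_t(U)\text{ for all }U\subseteq[n]\setminus I\text{ with }|U|\ge n-t\big\}.
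\end{equation}
Here $t$ is an integer. Any $I$ of size $t+1$ qualifies vacuously. If $I$ qualifies for $X$, then $I\cup\{i\}$ qualifies for every dataset that differs from $X$ only in record $i$. Hence $D_w$ has sensitivity $1$ for every value of $\tau$ and $(E_w)$.

\begin{algorithm}[h!]
\caption{\textsc{Shrink}$((\ell_y)_{y\in\cY};\theta)$}\label{alg:shrink}
\begin{algorithmic}[1]
\Require An instance of dimension at most $d$ with $L=\log|\cY|\ge\sqrt n$
\State Query $\min_y\ell_y(X)$ with budget $\theta^{-3}$, and let $\tau$ be the answer plus $6n/\theta$
\State Draw $(E_w)_{w\in\cW}$ and define $(D_w)_{w\in\cW}$ by \eqref{eq:D}
\State $w\gets\textsc{HashTree}((D_w)_{w\in\cW};\theta^{-3})$
\State \Return the set of first entries of the tuples in $(\cY_w^P)^{+L/8}$
\end{algorithmic}
\end{algorithm}

\subsubsection{Proof of Theorem~\ref{thm:shrink}}

The budget follows from Lemma~\ref{lem:hash}. The output has at most $2^{L/8}\cdot2^{L/8+1}\le2^{L/2}$ elements. With probability $1-o(1)$ we have $\tau-\OPT\in[5n/\theta,7n/\theta]$, and we fix such a $\tau$. Write $Q=Q_{[n]}$. We first compare $Q$ with the distributions obtained after deletions.

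\begin{lemma}[Few Deletions]\label{lem:few}
Let $|U|\ge n-m$, and let $(Q',Q'')$ be either ordering of $Q$ and $Q_U$. Then $Q'(\cB)\le e^{0.02}Q''(\cB)+\delta$ for all $\cB\subseteq\cW$, where $\delta=e^{-\theta^{18}/200}$.
\end{lemma}

\begin{proof}
Let $p,q$ be the corresponding waypoint distributions. Put $\gamma=\theta^{-18}$ and $h=H^2(p,q)\le\theta^{211}/n$. Split $p=p_0+p_1$, where $p_0=\min\{p,(1+\gamma)q\}$. Wherever $p_1>0$ we have $(\sqrt p-\sqrt q)^2\ge\gamma(p-q)/5$, so $|p_1|\le5h/\gamma$.

We move $p_1$ into the spare capacity $c=(1+\gamma)^2q-p_0$. For $\cA\subseteq\cG$, let $\cA_k=\cA^{+4k\sigma M}$. Since $14\xi(1+\gamma)^{\theta^{36}}>1$, some $k\le\theta^{36}$ has $q(\cA_{k+1})\le(1+\gamma)q(\cA_k)+14\xi$. Lemma~\ref{lem:way}(c) then gives $p(\cA_k)\le(1+\gamma)^2q(\cA_k)+42\xi$. Therefore
\[
p_1(\cA)\le p_1(\cA_k)\le c(\cA_k)+42\xi\le c\big(\cA^{+4\theta^{36}\sigma M}\big)+42\xi.
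\]
By the max-flow min-cut theorem, all but $42\xi$ of $p_1$ can be moved by at most $4\theta^{36}\sigma M$ without exceeding $c$. Let $p_2$ be the moved mass and $\hat p=p_0+p_2\le(1+\gamma)^2q$. Pointwise on the support of $q$, we have $(p_0-q)^2/q\le5(\sqrt p-\sqrt q)^2$ and $p_2^2/q\le2p_2$. Hence $\sum(\hat p-q)^2/q=O(h/\gamma)$.

For $0\le t\le(1+\gamma)^2$, Taylor's theorem gives $t^{1+1/\gamma}\le1+(1+1/\gamma)(t-1)+O(\gamma^{-2})(t-1)^2$. As $|\hat p|\le1$, it follows that
\[
\Big(\sum_g\hat p(g)\,(\hat p(g)/q(g))^{1/\gamma}\Big)^B\le\exp(O(Bh/\gamma^3))\le2 .
\]

Now draw $\mathbf g$ from $p^B$ and move its coordinates independently according to the flow, obtaining $\hat{\mathbf g}$. We exclude three events.
\begin{itemize}
\item Some coordinate cannot be moved. This has probability at most $42B\xi$.
\item More than $\theta^{18}$ coordinates move. Since $B|p_1|\le1$, this has probability at most $1/(\theta^{18})!$.
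\item $\hat p^B(\hat{\mathbf g})>e^{0.01}q^B(\hat{\mathbf g})$. By Markov's inequality, this has probability at most $2e^{-0.01/\gamma}$.
\end{itemize}
These probabilities sum to at most $\delta$. Otherwise, \eqref{eq:lip} and \eqref{eq:key} bound $|\ln G_{\mathbf g}-\ln G_{\hat{\mathbf g}}|$ by $8\theta^{71}\sigma M/B\le0.01$. Averaging proves the lemma.
\end{proof}

Let $Q^\circ\le Q$ be the part of $Q$ in which all $B$ waypoints are sound. By Lemma~\ref{lem:way}(a), $|Q^\circ|\ge1-B\xi$.

\begin{lemma}[Many Deletions]\label{lem:many}
Let $m<t\le n/\theta$ and $|U|\ge n-t$. Then $Q^\circ(\cB)\le e^{3t^2/\theta^5}\tilde Q_U(\cB)+2e^{-\theta t}$ for all $\cB\subseteq\cW$.
\end{lemma}

\begin{proof}
Put $p=p_{[n]}$, $q=p_U$, $h=H^2(p,q)$ and $s=\theta t$. Lemma~\ref{lem:way}(b) gives $12Bh\le t$. Call $g$ \emph{lost} if $p(g)>2q(g)$. The lost tuples have $p$-mass at most $12h$. So $\mathbf g\sim p^B$ has more than $s$ lost coordinates with probability at most $(et/s)^s\le e^{-s}$.

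Let $Z$ be the product of $p(g_b)/q(g_b)$ over the coordinates that are not lost. Since $\sum_{\text{not lost}}(p-q)\le0$,
\[
\E Z\le\Big(1+\sum_{\text{not lost},\ q>0}\frac{(p-q)^2}q\Big)^B\le(1+6h)^B\le e^t .
\]
Thus $Z>e^{s+t}$ with probability at most $e^{-s}$.

Exclude these two events, and suppose that all waypoints are sound. Using (S2), replace each lost coordinate by a tuple certified by $U$ at distance at most $2\sigma(M+t)\le4\sigma Mt$. By \eqref{eq:lip} and \eqref{eq:key}, this changes $\ln G_{\mathbf g}$ by at most $8\theta^{18}t^2\sigma M/B\le t^2/\theta^5$. Summing over the set $J$ of lost positions, the probability of obtaining a given sequence $\mathbf g'$ is at most
\[
\sum_{|J|\le s}e^{s+t}\prod_{b\notin J}q(g'_b)\ \le\ (B+1)^s\,e^{s+t}\cdot4\big(Be^{\theta^{11}}\big)^s\,\tilde p_U^B(\mathbf g')\ \le\ e^{2t^2/\theta^5}\,\tilde p_U^B(\mathbf g'),
\]
where the last step uses $t>\theta^{17}$. Multiplying the two factors proves the lemma.
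\end{proof}

\paragraph{Good Events.}
Let $w^*$ minimize $E_w/Q(w)$, and let $V$ be the minimum. Then $w^*\sim Q$, and $V$ is exponential with mean $1$. Consider the following events.
\begin{itemize}
\item $\mathcal E_1$: $\Lambda_m(U)=\{w^*\}$ whenever $|U|\ge n-m$.
\item $\mathcal E_2$: $w^*\in\Lambda_t(U)$ whenever $m<t\le n/\theta$ and $|U|\ge n-t$.
\item $\mathcal E_3$: for each such $t$, the union of these lists has at most $e^{2t^2/\theta^4}$ elements.
\item $\mathcal E_4$: some tuple in $(\cY_{w^*}^P)^{+L/8}$ has a first entry of loss at most $\OPT+8n/\theta$.
\end{itemize}

\paragraph{From Good Events to Accuracy.}
By $\mathcal E_1$ and $\mathcal E_2$, we have $D_{w^*}(X)=0$. If $D_w(X)\le t$ and $m\le t\le n/\theta$, then $w\in\Lambda_t(U)$ for some $U$ with $|U|\ge n-t$. So by $\mathcal E_1$, no other net has loss at most $m$. For $u\ge m$, put $t=\lfloor u\rfloor+1\le2u$. If $t\le n/\theta$, then by $\mathcal E_3$ at most $e^{8u^2/\theta^4}\le e^{u^2/\theta^3}/100$ nets have loss at most $u$. If $t>n/\theta$, then already $|\cW|\le e^{u^2/\theta^3}/100$. By Lemma~\ref{lem:hash}, the algorithm finds $w^*$ with probability at least $0.9$, and $\mathcal E_4$ then gives the required candidate.

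\paragraph{Bounding $\Pr[\neg\mathcal E_1]$.}
Fix $U$ with $|U|\ge n-m$, and let $\Lambda_m(U)=\{w_U\}$, so that $w_U\sim Q_U$. By Lemma~\ref{lem:few}, the set $\{Q'>e^{0.04}Q''\}$ has $Q'$-mass at most $\delta/(1-e^{-0.02})\le51\delta$. Since $(n+1)^m\delta=o(1)$, with probability $1-o(1)$ all such $U$ satisfy
\[
\frac{E_{w_U}}{Q(w_U)}\le e^{0.04}\frac{E_{w_U}}{Q_U(w_U)}\le e^{0.04}\frac{E_{w^*}}{Q_U(w^*)}\le e^{0.08}V .
\]
Given $w^*$ and $V$, the second smallest ratio $E_w/Q(w)$ exceeds $V$ by an exponential variable of rate at most $1$. It is therefore at most $e^{0.08}V$ with probability at most $e^{0.08}-1<0.09$. Hence $\Pr[\neg\mathcal E_1]\le0.09+o(1)$.

\paragraph{Bounding $\Pr[\neg\mathcal E_2]$ and $\Pr[\neg\mathcal E_3]$.}
The set $\cB=\{Q>e^{4t^2/\theta^5}\tilde Q_U\}$ has $\tilde Q_U(\cB)\le e^{-4t^2/\theta^5}$. Lemma~\ref{lem:many} gives $Q^\circ(\cB)\le3e^{-\theta t}$. There are at most $(n+1)^t$ sets $U$ for each $t$, so with probability $1-o(1)$ the net $w^*$ avoids all of these sets and $V\le\theta$. This implies $\mathcal E_2$. For $\mathcal E_3$, each list has expected size at most $e^{t^2/\theta^4}$. Markov's inequality and a union bound give $\Pr[\neg\mathcal E_3]=o(1)$.

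\paragraph{Bounding $\Pr[\neg\mathcal E_4]$.}
Sample $\theta^{15}$ records of $X$ uniformly at random. With probability at least $1-(n+1)^{2d}e^{-\theta}>0$, any two candidates that agree on the sample disagree on at most $R$ records of $X$. Let $w_0$ be such a net. Then $\cY_{w_0}$ contains every $y$ with $\rad_{[n]}(y)\ge R$. By (S1), every sound waypoint is within $\sigma M$ of $\cY_{w_0}^P$.

Suppose that all waypoints are sound and $w\sim G_{\mathbf g}$. Comparing weights with $w_0$ shows that, with probability at least $1-e^{-\theta}$, their average distance to $\cY_w^P$ is at most $\sigma M+(\ln|\cW|+\theta)/\theta^{17}\le3L/\theta$. Applying (S1) to the closest waypoint gives a suitable tuple within $4L/\theta\le L/8$ of $\cY_w^P$. As $w^*\sim Q$, we get $\Pr[\neg\mathcal E_4]=o(1)$.

\paragraph{Putting Things Together.}
The algorithm fails with probability at most $0.19+o(1)<1/2$.\qed

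\subsection{From Shrinking to Expected Error: Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
While the current candidate set has $L\ge\sqrt n$, run \textsc{Shrink} independently $\theta$ times and replace the set by the union of the outputs. Passing to a subset does not increase the dimension. Each round reduces $L$ to at most $L/2+\log\theta\le2L/3$, so there are at most $2\log n$ rounds. Together they have budget $O(\theta^{-2}\log^3n)\le1/(2\theta)$.

Except with probability $2^{-\theta}$, a round raises the optimum by at most $8n/\theta$. By Definition~\ref{def:dim}, it never raises it by more than $n$. Finally, run \textsc{BinTree} with budget $1/(2\theta)$. By Lemma~\ref{lem:bintree}, this adds expected error $O(n^{3/4}\sqrt\theta)=O(n/\theta)$.
\end{proof}

To obtain Theorem~\ref{thm:informal}, take $\theta=\lceil\frac d{\alpha\rho}2^{(\log n)^{2/3}}\rceil$. Its hypothesis gives $\log|\cY|\le n^{3/2-\eta'}$ for some $\eta'>0$ depending on $\eta$. If the exponent $O_\eta(1)$ is large enough, it also gives $\theta^{500}\le n^{\min\{\eta',1/2\}}$.

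\appendix

\section{Proof of Lemma~\ref{lem:ray}}\label{app:ray}

A \emph{$k$-cell} is a nonempty set of candidates obtained by prescribing their values on at most $k$ elements of $\cX$. Given an order, let $\lev(y)\in[0,L]$ be the logarithm of the rank of $y$.

\begin{lemma}\label{lem:order}
There is an order such that every $n$-cell $V$ and every $z\in\cY$ satisfy
\[
|\{y\in V:y\preceq z\}|\le n^4\,2^{\lev(z)-\lev(\min V)}.
\]
\end{lemma}

\begin{proof}
Choose the order uniformly at random. Fix $V$ and ranks $s'\le s$ for $\min V$ and $z$. The case $s'=1$ is trivial. Condition on the set of the first $s$ candidates, and suppose that $k>n^4s/s'$ of them lie in $V$. The probability that none of these has rank below $s'$ is at most $(1-(s'-1)/s)^k\le e^{-n^4/2}$. There are at most $(3(|\cY|+1)^d)^n\le2^{n^3}$ cells and $2^{2L}$ pairs of ranks, so a union bound applies.
\end{proof}

Fix this order. Fix also $X$ and $U$, write $\dif$ for $\dif_U$, and put $\kappa=\theta^3L/n$. The next lemma finds a candidate that a few random records separate from all distant predecessors. It combines Ekeland's principle~\cite{Eke} with a robust analogue of small teaching sets (cf.~\cite{MSWY}).

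\begin{lemma}\label{lem:corner}
For every $z_0$ there are $z\in\cY$ with $|z\dif z_0|\le n/\theta$ and $\pi\in\R_{\ge0}^U$ with $\max_i\pi_i\le\theta^3/\sqrt n$ and $|\pi|\le\theta^7$, such that
\begin{enumerate}
\item[(i)] $\lev(y)\ge\lev(z)-\kappa|y\dif z|$ for all $y$;
\item[(ii)] $\pi(y\dif z)\ge1$ for all $y\prec z$ with $|y\dif z|\ge2\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We run a random walk from $z_0$. A move from $z$ to $y$ \emph{flips} the indices in $y\dif z$, and its \emph{length} is $|y\dif z|$. If some $y$ violates (i) at the current $z$, we move to it and call the move \emph{steep}. Otherwise, for each power of two $j\ge\sqrt n$, let $\cC_j=\{y\prec z:j\le|y\dif z|<2j\}$. If some $\cC_j$ carries a distribution with
\begin{equation}\label{eq:diffuse}
\E\,|(y\dif z)\cap A|\le j/\theta^2\qquad\text{for all }A\subseteq U\text{ with }|A|\le\theta^4j,
\end{equation}
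we move to a sample from it and call this a \emph{$j$-move}. If there is no such distribution, we stop. Every move lowers the level, so the walk stops, and the steep moves have total length at most $L/\kappa=n/\theta^3$.

At the final $z$, (i) holds. For each nonempty $\cC_j$, the minimax theorem gives a random set $A_j$ of size at most $\theta^4j$ with $\E|(y\dif z)\cap A_j|\ge j/\theta^2$ for all $y\in\cC_j$. Then $\pi_i=\sum_j(\theta^2/j)\Pr[i\in A_j]$ satisfies (ii) and the stated bounds. It remains to show that the total length $S$ of the walk has $\E S\le n/\theta$.

Let $S_j$ be the total length of the $j$-moves. Taking $A=U$ in \eqref{eq:diffuse} shows that they occur only for $j\le n/\theta^4$. Fix such a $j$ and group the $j$-moves into consecutive \emph{blocks} of $\theta$ moves. The \emph{span} of a block is the part of the walk from its first move through its last. The block is \emph{long} if its span has length more than $\theta^4j$.

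Say that a $j$-move from $z$ to $y$ is \emph{aligned} with a pattern $f$ if $|f\dif z|\le\theta^4j$ and $|(y\dif z)\cap(f\dif z)|\ge j/2$. For fixed $f$, this has conditional probability at most $2/\theta^2$ by \eqref{eq:diffuse}. A block is \emph{unlucky} if the pattern of some candidate is aligned with at least $\theta/2$ of its moves. There are at most $2^\theta$ such patterns. So, given the walk before a block starts, the block is unlucky with probability at most $4^\theta(2/\theta^2)^{\theta/2}\le1/4$.

A \emph{reflip} is a flip, made while a block is in progress, of an index that an earlier move of that block flipped. Consider a complete block that is neither long nor unlucky. At least half of its moves are not aligned with the pattern at the end of its span. Each of these moves has at least $j/2$ of its flips undone later in the span. Thus the span contains at least $\theta j/4$ reflips.

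Let $N$ be the number of complete blocks and $F$ the number of reflips. At most $N+1$ blocks are started, so
\[
\E N\le\frac{\E S}{\theta^4j}+\frac{\E N+1}4+\frac{4\,\E F}{\theta j}.
\]
Since $S_j\le2\theta j(N+1)$, this gives $\E S_j\le3n/\theta^3+3\E S/\theta^3+11\,\E F$.

The moves of a block flip at most $2\theta j$ indices. By \eqref{eq:diffuse}, a $j'$-move with $j'\ge j/\theta^2$ therefore makes at most $j'/\theta^2$ reflips in conditional expectation. We bound the reflips of all other moves by their lengths. This yields
\[
\E S_j\le u+11\sum_{j'<j/\theta^2}\E S_{j'},\qquad\text{where }u=\frac{14n}{\theta^3}+\frac{14\,\E S}{\theta^2}.
\]
By induction on $k$, we get $\sum_{j<\theta^{2k}}\E S_j\le(12\log n)^ku$. For $k=\lceil(\log n)^{1/3}\rceil$ we have $\theta^{2k}>n$ and $(12\log n)^k\le\theta$. Hence $\E S\le n/\theta^3+\theta u$, which implies $\E S\le n/\theta$.
\end{proof}

\paragraph{A Closure Operation.}
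Let $\Delta=\theta^4L/\sqrt n$. Let $\cV$ be the family of sets $\{y\in V:y\preceq z\}$ of size at most $2^\Delta$, where $V$ is a $\theta^9$-cell and $z\in\cY$. Order $\cV$ arbitrarily. For $g\in\cG$ and each subset of its entries, take the first member of $\cV$ containing that subset, if there is one. Let $\cl(g)$ be the union of these members, so $|\cl(g)|\le2^{P+\Delta}$. We claim that
\begin{equation}\label{eq:compress}
\text{if }\emptyset\ne Z\subseteq V\in\cV\text{ and }|Z|\le n,\text{ then }Z\subseteq\cl(g)\text{ for some }g\in Z^P.
\end{equation}
This is a sample compression argument (cf.~\cite{FW}). By the dual VC bound, $\cV$ has at most $(n+1)(3(n+1)^d)^{\theta^9}<2^k$ traces on $Z$, where $k=\lfloor P/(\log n+1)\rfloor$. A random $k$-tuple from $Z$ lies in a given trace of size below $|Z|/2$ with probability at most $2^{-k}$. So some $k$-tuple lies in no such trace, and the first member of $\cV$ containing it covers at least half of $Z$. Repeating this on the uncovered part proves \eqref{eq:compress}.

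\paragraph{The Metric.}
We use a finite version of information distance~\cite{BGLVZ}. Write $g\to g'$ if all entries of $g'$ lie in $\cl(g)$. Out-degrees are at most $2^{\Delta'}$, where $\Delta'=P(P+\Delta)$. Let $\varphi(g)$ be the sum, over all directed walks ending at $g$, of $2^{-t(\Delta'+1)}$, where $t\ge0$ is the number of arcs in the walk. Then $1\le\varphi\le2|\cG|$, and
\[
\varphi(g')\ge2^{-(\Delta'+1)}\sum_{g\to g'}\varphi(g).
\]
Turn each arc $g\to g'$ into an undirected edge of length $\Delta'+3+\max\{0,\log(\varphi(g')/\varphi(g))\}$. At any vertex, the sum of $2^{-\text{length}}$ is at most $1/8$ over outgoing arcs and at most $1/4$ over incoming arcs. Summing over walks, the shortest-path distance $\dist_0$ satisfies $\sum_{g'}2^{-\dist_0(g,g')}\le2$. Let $\dist=\min\{\dist_0,PL\}$. A ball of radius $u$ has at most $2^{u+1}$ points, and the diameter is at most $PL\le\sigma r$. Nothing in this construction depends on the data.

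\paragraph{Many Leaders in One Small Set.}
Take $z$ and $\pi$ from Lemma~\ref{lem:corner}, and let $r_0=\lfloor\sqrt n/\theta^6\rfloor$. Form disjoint sets $T_1,\dots,T_{r_0}$ by placing each $i\in U$, independently, in any given one of them with probability $\theta^3\pi_i$. By Chernoff and union bounds, we can fix an outcome in which every $T_a$ has size at most $2\theta^{10}$ and meets every set $y\dif z$ of $\pi$-weight at least $\theta^{-2}$. Let $y_a\preceq z$ be the first candidate agreeing with $z$ on $X_{T_a}$. It is a leader of $T_a$, and $\pi(y_a\dif z)<\theta^{-2}$.

Next form $T_0$ by including each $i$ independently with probability $\theta\pi_i$. It meets a given $y_a\dif z$ with probability at most $1/\theta$. We can therefore fix $T_0$ of size at most $\theta^9$ that meets every $y\dif z$ of weight at least $1$ and misses $y_a\dif z$ for at least half of the indices $a$. Let $V$ consist of the candidates $y\preceq z$ agreeing with $z$ on $X_{T_0}$. By (ii) and then (i), all of them have level at least $\lev(z)-2\kappa\sqrt n$. Lemma~\ref{lem:order} gives $|V|\le2^\Delta$, so $V\in\cV$.

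\paragraph{The Ray.}
Start with the indices $a$ for which $y_a\in V$. Apply \eqref{eq:compress} to their candidates to get a tuple $g'_0$, discard one index for each distinct entry of $g'_0$, and repeat. Since $r_0/(2P)\ge2r$, this produces $g'_0,\dots,g'_{2r-1}$ with $g'_a\to g'_b$ for $a<b$. The unions of the discarded sets $T_a$ are disjoint certificates of size at most $2P\theta^{10}\le\theta^{21}$.

Let $s=(PL+1)/r$, and let $a$ maximize $\log\varphi(g'_a)-sa$. Then $a\le r$, and $\log(\varphi(g'_{a+t})/\varphi(g'_a))\le st$ for $0\le t<r$. Put $g_t=g'_{a+t}$. For $t\ge1$ we obtain $\dist(g_0,g_t)\le\Delta'+3+st\le\sigma t$. This proves (a) and (b).

Every entry $y$ of $g_0$ has $y\preceq z$, and $|y\dif z|<2\sqrt n$ by (ii). In particular, $|y\dif z_0|\le2n/\theta$. A candidate within $2R$ of $y$ is within $3R$ of $z$. Applying (i) and Lemma~\ref{lem:order} to each pattern on $U$, at most $(n+1)^dn^42^{3\kappa R}\le2^{L/(16P)}$ such candidates come no later than $z$. Thus $\rad_U(y)\ge2R$, which proves (c).\qed

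\section{Proof of Lemma~\ref{lem:way}}\label{app:way}

We define $p_U$ through a packing program over partial rays. Prices on the records keep any one record from being used too often.

\paragraph{Items.}
Let $\ell_y(X_U)$ be the supremum of $\ell_y$ over all completions of $X_U$. For $c\in\cG$, define
\[
b_U(c)=\max_{y\text{ an entry of }c}\ \max\{0,\ \ell_y(X_U)-\tau,\ 2R-\rad_U(y)\}.
\]
Then $b_U\le b_{U\setminus I}\le b_U+|I|$. Put
\[
a_t=\frac{\theta^{18}}{M+t},\qquad\eps=\frac{\theta^{18}}M,\qquad\nu=\frac1M,\qquad\lambda=\frac{\theta^{81}}n .
\]
An \emph{item} $\Gamma$ for $U$ consists of the following.
\begin{itemize}
\item A center $c\in\cG$ and a set $J\subseteq\{0,\dots,r-1\}$ of \emph{filled slots}.
\item For each $t\in J$, a tuple $g_t$ with $\dist(c,g_t)\le\sigma t$ and a certificate $T_t\subseteq U$ for $g_t$ of size at most $\theta^{21}$. The certificates are pairwise disjoint.
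\item A marked slot $t\in J$ with $t<M$. Its tuple is the \emph{waypoint} of the item.
\end{itemize}
Items always exist, because the empty set certifies a tuple. Given prices $v\in[0,n]^n$, let
\[
\wt_{U,v}(\Gamma)=\exp\Big(-\lambda b_U(c)-\sum_{t\notin J}a_t-\sum_{t\in J}a_t\,v(T_t)\Big).
\]

\paragraph{The Program.}
A \emph{packing} is a nonnegative measure $\mu$ on items such that, for every $g\in\cG$, the items with center within $\sigma M$ of $g$ have total mass at most $1$. Every item is counted in the constraint at its waypoint, so $|\mu|\le e^{\theta^{11}}$. Let $\omega(g)\le1$ be the sum of $\mu(\Gamma)\wt_{U,v}(\Gamma)$ over items with waypoint $g$. Define
\[
\Psi(\omega)=\sum_g\omega(g)^{1-\nu},\qquad
\Phi_U(v,\mu)=\ln\Psi(\omega)+\frac\lambda2\|v\|_2^2,\qquad
p_{U,v,\mu}=\frac{\omega^{1-\nu}}{\Psi(\omega)}.
\]
The function $e^{\Phi_U}$ is continuous, concave in $\mu$ and convex in $v$. It therefore has a saddle point $(v,\mu)$, at which $v$ minimizes and $\mu$ maximizes. Choose one by a rule that depends only on $X_U$, and set $p_U=p_{U,v,\mu}$.

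The partial derivatives of $\ln\Psi$ in $v$ are nonpositive, and their absolute values sum to at most $\theta^{21}\sum_ta_t\le\theta^{40}<\lambda n$. Consequently $\nabla_v\Phi_U=0$ at the saddle point. This shows that $v$ vanishes outside $U$ and that $|v|\le\theta^{40}/\lambda$.

We need two more facts. First, let $\alpha,\beta\ge0$ be supported on tuples certified by $[n]$, with $\alpha+\beta\le1$. Then
\begin{equation}\label{eq:split}
\Psi(\alpha)+(1-\nu)|\beta|\le\Psi(\alpha+\beta)\le\Psi(\alpha)+e^\eps|\beta|+\xi .
\end{equation}
Indeed, on $[0,1]$ the function $s^{1-\nu}$ has derivative at least $1-\nu$, is subadditive, and is at most $e^\eps s+e^{\eps-\theta^{18}}$.

Second, at the saddle point,
\begin{equation}\label{eq:lower}
\Psi\ge1/e\qquad\text{whenever }|U|\ge n-n/\theta.
\end{equation}
To see this, discard the at most $n/\theta$ indices with $v_i>\theta^{-40}$. Apply Lemma~\ref{lem:ray} to the remaining indices, with $z_0$ an optimal candidate. Each entry $y$ of $g_0$ disagrees with $z_0$ on at most $4n/\theta$ records of $X$, so $\ell_y(X_U)\le\OPT+5n/\theta\le\tau$. Thus $b_U(g_0)=0$. The ray is an item with center $g_0$, all slots filled, and weight at least $1/e$. A unit mass on this item is a packing, which proves \eqref{eq:lower}.

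\paragraph{Proof of (a).}
Suppose that $g$ is the waypoint of an item for $[n]$ of weight at least $e^{-\theta^{18}/8}$. Its center has $b_{[n]}(c)\le\theta^{18}/\lambda\le R$, which gives (S1).

For (S2), let $u=M+2|I|$. If $u>r$, use the diameter bound. Otherwise, at least $u/2>|I|$ of the first $u$ slots are filled, since each of them has $a_t\ge\theta^{18}/(2u)$. One of their certificates avoids $I$, and its tuple is within $\sigma u+\sigma M$ of $g$.

Every other $g$ has $\omega(g)\le e^{-\theta^{18}/8}$. By \eqref{eq:lower}, these tuples have total probability at most $\xi$.

\paragraph{Proof of (b).}
Let $U=[n]\setminus I$ with $I\ne\emptyset$. Let $(v,\mu)$ and $(v',\mu')$ be the saddle points for $[n]$ and $U$. Every item for $U$ is an item for $[n]$, of at least the same weight at equal prices. Hence the four values
\[
\Phi_1=\Phi_U(v',\mu'),\quad\Phi_2=\Phi_U(v,\mu'),\quad\Phi_3=\Phi_{[n]}(v,\mu'),\quad\Phi_4=\Phi_{[n]}(v,\mu)
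\]
are nondecreasing. We claim that $\Phi_4-\Phi_1\le\zeta:=14\lambda|I|$.

To \emph{restrict} an item for $[n]$, empty the at most $|I|$ slots whose certificates meet $I$. If the marked slot is emptied, mark another filled slot below $M$. If there is none, the item is \emph{destroyed}. Centers do not change, so restriction maps packings to packings.

Consider any packing for $[n]$ at the prices $v'+5\cdot\mathbf 1_I$, and restrict it to $U$ at the prices $v'$. An emptied slot used to cost at least $5a_t$ and now costs $a_t$. So each surviving item keeps at least an $e^{-\lambda|I|}$ fraction of its weight. It gains a further factor $e^{2\eps}$ if its mark moves, because $a_t\ge\eps/2$ for $t<M$. A destroyed item had weight at most $e^{-\theta^{18}/2}$.

Let $\alpha$ and $\beta$ be the contributions to the old $\omega$ of the items whose marks stay and move, respectively. By \eqref{eq:split}, the old value of $\Psi$ is at most $\Psi(\alpha)+e^\eps|\beta|+2\xi$. The new value is at least $e^{-\lambda|I|}(\Psi(\alpha)+(1-\nu)e^{2\eps}|\beta|)$, and it is at most the saddle value of $\Psi$ for $U$. Now use $(1-\nu)e^\eps\ge1$, \eqref{eq:lower}, and the fact that $v'$ vanishes on $I$. This gives
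\[
\Phi_4\le\max_{\bar\mu}\Phi_{[n]}(v'+5\cdot\mathbf 1_I,\bar\mu)\le\Phi_1+\lambda|I|+2e\xi+\tfrac{25}2\lambda|I|\le\Phi_1+\zeta .
\]

Let $\omega_k$ and $q_k$ be the measure $\omega$ and the distribution associated with $\Phi_k$. We compare consecutive distributions. Each function $v\mapsto\ln\omega(g)$ that is not identically $-\infty$ is convex, and $\nabla_v\Phi_U(v',\mu')=0$. Therefore
\[
\sum_gq_1(g)(1-\nu)\ln\frac{\omega_2(g)}{\omega_1(g)}\ge-\lambda\langle v',v-v'\rangle,
\]
which rearranges to
\begin{equation}\label{eq:price}
\mathrm{KL}(q_1\|q_2)+\tfrac\lambda2\|v-v'\|_2^2\le\Phi_2-\Phi_1\le\zeta .
\end{equation}
Next, $\omega_3\ge\omega_2$ gives $q_3\ge e^{-\zeta}q_2$, so $\mathrm{KL}(q_2\|q_3)\le\zeta$. Finally, for $s\ge s'\ge0$ with $s>0$, the second derivative of $s^{1-\nu}$ gives
\[
\Big(\frac{s+s'}2\Big)^{1-\nu}-\frac{s^{1-\nu}+s'^{\,1-\nu}}2\ \ge\ \frac\nu{16}\cdot\frac{(s-s')^2}{s^{1+\nu}}\ \ge\ \frac\nu{16}\big(s^{(1-\nu)/2}-s'^{\,(1-\nu)/2}\big)^2 .
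\]
The midpoint of $\mu$ and $\mu'$ is a packing, and $\mu$ is optimal at the prices $v$. Hence
\[
\big\|\omega_3^{(1-\nu)/2}-\omega_4^{(1-\nu)/2}\big\|_2^2\le8M(\Psi(\omega_4)-\Psi(\omega_3))\le8M\zeta\,\Psi(\omega_4).
\]
After normalization, $H^2(q_3,q_4)\le32M\zeta$. The triangle inequality now gives $H^2(q_1,q_4)=O(M\lambda|I|)$, which is at most $\theta^{194}|I|/n$.

\paragraph{Proof of (c).}
Suppose that $|I|\le m$. By \eqref{eq:price}, $\|v-v'\|_2^2\le28m$. The certificates of an item are disjoint, so Cauchy--Schwarz gives
\[
\Big|\sum_{t\in J}a_t\,(v-v')(T_t)\Big|\le\sqrt{28m\cdot\theta^{21}\cdot2\theta^{36}/M}\le8\theta^{-19}.
\]
Transfer items from $U$ to $[n]$ unchanged, and from $[n]$ to $U$ by restriction, using the saddle prices on each side. In either direction, a surviving item keeps at least an $e^{-\eps'}$ fraction of its weight, where $\eps'=9\theta^{-19}$. A destroyed item had at most $m$ filled slots below $M$, and hence weight at most $e^{-\theta^{18}/4}$.

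Let $\omega_p,\omega_q$ be the saddle measures underlying $p,q$. From the packing for $q$, remove all items with center in $\cA^{+3\sigma M}$. Their waypoints lie in $\cA^{+4\sigma M}$. Then insert the transferred items of the packing for $p$ whose original waypoints lie in $\cA$. The inserted items have centers in $\cA^{+\sigma M}$, so they share no constraint with a retained item. The result is therefore a packing. By optimality of the packing for $q$ and \eqref{eq:split},
\[
(1-\nu)e^{-\eps'}(\omega_p(\cA)-\xi)\le e^\eps\,\omega_q(\cA^{+4\sigma M})+\xi .
\]
Since $\omega(\cA)\le\omega^{1-\nu}(\cA)\le e^\eps\omega(\cA)+\xi$, this implies
\[
\omega_p^{1-\nu}(\cA)\le e^{3\eps'}\omega_q^{1-\nu}(\cA^{+4\sigma M})+5\xi .
\]
Exchanging $p$ and $q$, taking $\cA=\cG$ and using \eqref{eq:lower}, we get $\Psi(\omega_q)\le e^{4\eps'}\Psi(\omega_p)$. Dividing the last display by $\Psi(\omega_p)\ge1/e$ yields $p(\cA)\le e^{7\eps'}q(\cA^{+4\sigma M})+14\xi$. As $e^{7\eps'}\le1+\theta^{-18}$, this proves (c).\qed

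\end{document}
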